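\documentclass[a4paper,reqno,12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{Th}{Theorem}[section]
\newtheorem{cor}[Th]{Corollary}
\newtheorem{lemma}[Th]{Lemma}
\newtheorem{prop}[Th]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wtX}{\widetilde{X}}
\newcommand{\wtphi}{\widetilde{\phi}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bL}{\mathbf{L}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}

\title[Low-rank denoising with missing entries]{Low-rank signal matrix denoising with missing entries in invariant noise: the exact minimax risk and recovery below the SVD threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
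A signal matrix of fixed rank is buried in bi-orthogonally invariant noise with an arbitrary compactly supported limiting singular value distribution $\mu$, and each entry of the sum is observed with probability $p$. We determine the asymptotic minimax squared error over all estimators. It equals the error that OptShrink would attain on complete data after the addition of white noise of variance $\tau_*$, where $\tau_*$ is given by one scalar equation involving a free Fisher information. An algorithm of cubic complexity comes arbitrarily close to this limit.

Unless $\mu$ is a Mar\v{c}enko--Pastur law, $\tau_*$ is strictly smaller than the variance created by filling the missing entries with zeros. Signals can therefore be recovered where the leading singular vectors of the zero-filled matrix are uninformative, and we locate the point at which recovery becomes impossible for every method. For Haar orthogonal noise and $p>1/2$, arbitrarily weak signals can be estimated. The lower bound combines an area theorem for the noise alone with an integration by parts in the signal vectors.
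\end{abstract}

\maketitle

\section{Introduction}

Many procedures in signal processing and statistics begin by extracting a low-rank matrix from a noisy and incomplete table of measurements. We study the $n\times m$ model
\begin{equation}\label{eq:model}
\wtX=W\odot M,\qquad W=S+X,\qquad S=\sum_{i=1}^r\theta_iu_iv_i^T .
\end{equation}
Here $\odot$ is the entrywise product, the mask $M$ has independent Bernoulli$(p)$ entries, and the rank $r$ is fixed. The noise $X$ is bi-orthogonally invariant, and its singular value distribution tends to a law $\mu$. This model allows for strong dependence between the noise entries. We observe $(M,\wtX)$ and wish to estimate $S$.

Nadakuditi \cite{N} treated two special cases. For complete data and general $\mu$, he expressed the optimal weights for the leading singular vectors through the $D$-transform of $\mu$ and gave the OptShrink algorithm for computing them. For missing entries and i.i.d.\ noise, he showed that the same rule applies to the zero-filled matrix $\wtX$. He closed by asking for minimax estimators under general noise models, and by asking whether a method other than the singular value decomposition (SVD) can recover an unstructured signal where the SVD fails. We answer both questions for the model \eqref{eq:model}.

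\subsection{Denoising by imputing the noise}

Zero filling amounts to adding white noise. More precisely, $\wtX/p$ behaves like $W$ plus independent Gaussian noise with entries of variance $\tau_1/m$, where
\begin{equation}\label{eq:tau1}
\tau_1=\frac{1-p}{p}\int x^2\,d\mu(x).
\end{equation}
Nearly all of this error comes from the missing entries of $X$, because the entries of $S$ are much smaller. If the noise entries are dependent, the missing ones can be partly predicted from the observed ones. Predicting them lowers $\tau_1$ and exposes weaker signals. We ask how far $\tau_1$ can be lowered, and whether some entirely different estimator could do better still.

\subsection{Form of the optimal risk}

Let $\mu_\tau$ be the limiting singular value distribution of $X$ after white noise of level $\tau$ is added, and let $J(\mu_\tau)$ be its rectangular free Fisher information, defined in \eqref{eq:J}. Let $\tau_*$ solve
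\begin{equation}\label{eq:intro}
\tau_*\,J(\mu_{\tau_*})=1-p,
\end{equation}
with $\tau_*=0$ if there is no positive solution. We prove that the minimax risk is the complete-data OptShrink risk for the law $\mu_{\tau_*}$. In particular, the $i$-th component can be estimated throughout the noise class if and only if $\theta_i$ exceeds the SVD threshold for $\mu_{\tau_*}$.

\subsection{Why a signal of fixed rank needs its own argument}

We have $\|W\|_F^2\asymp n$ and $\|S\|_F^2\asymp1$. An estimator can thus be asymptotically optimal for completing $W$ while ignoring $S$ altogether. Likewise, the information about $S$ is of order $n$, so an entropy formula accurate to $o(n^2)$ says nothing about it.

We bridge the two scales as follows. The gradient of the log-posterior of $(u_i,v_i)$ involves the noise only through $\Gamma v_i$ and $\Gamma^Tu_i$, where $\Gamma$ is the score matrix of the incomplete noise. At the true signal, $\Gamma$ is independent of $u_i$ and $v_i$. An approximation of $\Gamma$ in normalized Frobenius norm therefore determines this gradient, and an area theorem supplies such an approximation. Integration by parts then shows that no estimator can see the part of $u_i$ or $v_i$ that lies in the bulk of the imputed matrix.

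\subsection{Contributions}

Our contributions are the exact minimax risk, the optimal overlaps with the signal vectors, the resulting phase transition, and an efficient algorithm that approaches these limits. To our knowledge, none of these was known for dependent noise with missing entries.

For complete data, information-theoretic limits were found by Miolane \cite{Mi} for Gaussian noise, and were studied in \cite{BCMS,Chen} for invariant noise. Dobriban, Leeb and Singer \cite{DLS} analyze shrinkage and linear prediction from zero-filled data.

The imputation iteration that we use is not new. It is an orthogonal approximate message passing iteration \cite{MP} with a spectral denoiser, as in \cite{XYMM,He}. Two recent papers, both concerned with matrices of extensive rank, are closest to this part of our work. He, Chen, Ma, Zhang and Yuan \cite{He} conjecture a Gaussian equivalence for such iterations under additive noise. They also prove that $\tau J(\mu_\tau)$ is strictly increasing; we include a different short proof of the weak monotonicity that we need. Yun and Dudeja \cite{YD} analyze the first three denoising steps for symmetric matrices and general entrywise channels, including erasures. We prove the equivalence for erasures at every iteration, and also along the signal directions.

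The formula for $J$ comes from \cite{T,PM} and, in the symmetric case, from Voiculescu \cite{V}. Our moment calculation uses the cactus expansion of traffic probability \cite{CDM}. Certifying an iterative estimator by an area identity is an idea from coding theory \cite{MMRU}; see also \cite{DM}.

Section \ref{sec:main} contains the setup, the results and the algorithm. Section \ref{sec:disc} gives examples and open questions. The proofs occupy Sections \ref{sec:white}--\ref{sec:last}.

\section{Main results and a new algorithm}\label{sec:main}

\subsection{Setup and notation}

All matrices are real, $n\le m$, and $n/m\to c\in(0,1]$. We write $\|A\|$ for the operator norm and $\langle A,B\rangle=\Tr AB^T$. The symbols $G,G',G^\circ$ denote independent $n\times m$ matrices with i.i.d.\ $N(0,1/m)$ entries. For an odd polynomial $h$, the matrix $h(A)$ is obtained by applying $h$ to the singular values of $A$. A \emph{word} in some $n\times m$ matrices is an alternating product of these matrices and their transposes.

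A \emph{law} is a compactly supported probability measure $\nu$ on $[0,\infty)$. Let $b(\nu)$ be the right end of its support and $m_2(\nu)$ its second moment. Put
\[
\phi_\nu(z)=\int\frac{z\,d\nu(x)}{z^2-x^2},\qquad \wtphi_\nu(z)=c\,\phi_\nu(z)+\frac{1-c}{z},\qquad D_\nu=\phi_\nu\wtphi_\nu ,
\]
and $\theta_c(\nu)=D_\nu(b(\nu)^+)^{-1/2}$. For $\theta>\theta_c(\nu)$, let $\rho>b(\nu)$ solve $D_\nu(\rho)=\theta^{-2}$. We call $\rho$ the \emph{outlier}, and set
\begin{equation}\label{eq:w}
w(\theta;\nu)=-2\frac{D_\nu(\rho)}{D'_\nu(\rho)},\qquad \alpha(\theta;\nu)=w\,\phi_\nu(\rho),\qquad \widetilde\alpha(\theta;\nu)=w\,\wtphi_\nu(\rho).
\end{equation}
For $\theta\le\theta_c(\nu)$ all three are zero. These are the OptShrink weight and the squared overlaps of the left and right singular vectors for complete data \cite{BN,N}. They satisfy $\theta^2\alpha\widetilde\alpha=w^2$.

If the singular value distribution of $A$ tends to $\nu$, then that of $A+\sqrt\tau G$ tends to a law $\nu_\tau$ \cite{DS}. We put $\nu_0=\nu$. For $\tau>0$ the law $\nu_\tau$ has a bounded density $f$, and we define
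\begin{equation}\label{eq:J}
J(\nu_\tau)=\int\Big(\frac{(1-c)^2}{x^2}+\frac{\pi^2c^2}{3}f(x)^2\Big)\,d\nu_\tau(x).
\end{equation}

Fix a law $\mu$ with $b=b(\mu)>0$, numbers $\theta_1>\dots>\theta_r>0$, and $p\in(0,1)$. The mask is independent of $W$. A sequence of models \eqref{eq:model} is \emph{admissible} if it satisfies the following two conditions.
\begin{enumerate}
\item[(A1)] $X$ is bi-orthogonally invariant. In probability, its empirical singular value distribution tends to $\mu$ and $\|X\|\to b$.
\item[(A2)] The signal vectors are deterministic, $u_i^Tu_j\to\delta_{ij}$, $v_i^Tv_j\to\delta_{ij}$, and $\|u_i\|_\infty+\|v_i\|_\infty\to0$.
\end{enumerate}
Condition (A1) is the noise model of \cite{N}, and (A2) weakens the low-coherence condition used there. No regularity of $\mu$ is assumed. An \emph{estimator} is any measurable, possibly randomized, function of $(M,\wtX)$.

The function $\tau J(\mu_\tau)$ is continuous and nondecreasing, and it tends to $1$ as $\tau\to\infty$ (Lemma \ref{lem:J}). The precise form of \eqref{eq:intro} is
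\begin{equation}\label{eq:taustar}
\tau_*=\inf\{\tau>0:\ \tau J(\mu_\tau)>1-p\}.
\end{equation}
Finally, put
\begin{equation}\label{eq:risk}
\cR=\sum_{i=1}^r\big(\theta_i^2-w(\theta_i;\mu_{\tau_*})^2\big),\qquad \alpha_i=\alpha(\theta_i;\mu_{\tau_*}).
\end{equation}

\subsection{Theoretical results}

\begin{Th}[Minimax risk and overlaps]\label{th:main}\mbox{}

\noindent a) For every $\epsilon>0$, Algorithm 1 below can be tuned, in terms of $(\mu,c,p,\theta,\epsilon)$ only, so that along every admissible sequence
\[
\limsup_n\E\|\widehat S-S\|_F^2\le\cR+\epsilon,\qquad \liminf_n\E\|\widehat Pu_i\|^2\ge\alpha_i-\epsilon\quad(1\le i\le r).
\]
Here $\widehat S$ has rank at most $r$ and $\widehat P$ is the projector onto its column space. The number of matrix products and SVDs used does not depend on $n$.

\noindent b) For every sequence of estimators $\widehat S$ there is an admissible sequence along which
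\[
\liminf_n\E\|\widehat S-S\|_F^2\ge\cR .
\]

\noindent c) Let $d_n=o(n)$ and $1\le i\le r$. For every sequence of estimated orthogonal projectors $\widehat P$ of rank at most $d_n$ there is an admissible sequence along which
\[
\limsup_n\E\|\widehat Pu_i\|^2\le\alpha_i .
\]
\end{Th}

Thus $\theta_c(\mu_{\tau_*})$ is the threshold for all methods, and there is no gap between what is statistically and computationally possible. At or below this threshold, one cannot even find a subspace of dimension $o(n)$ that is guaranteed to correlate with $u_i$.

The lower bounds do not rely on the noise distribution being unknown. They come from the following result for a single noise distribution. We call the signal vectors \emph{Gaussian} if $u_i\sim N(0,I/n)$ and $v_i\sim N(0,I/m)$ are independent of each other and of everything else.

\begin{Th}[Lower bound for a known noise distribution]\label{th:bayes}
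Let $X=X^\circ+\sqrt\delta\,G^\circ$ with $\delta>0$. Here $X^\circ$ is independent of $G^\circ$ and bi-orthogonally invariant, with deterministic, uniformly bounded singular values whose distribution tends to a law $\nu$ with $b(\nu)>0$. Assume that
\begin{enumerate}
\item[(C)] no $\theta_i^{-2}$ is a limit point of $D_\nu(\omega)$ as $\omega$ approaches $[0,b(\nu)]$ from the open first quadrant.
\end{enumerate}
Let the signal vectors be Gaussian, and define $\cR$ and $\alpha_i$ with $\mu=\nu_\delta$. Then the inequalities in Theorem \ref{th:main}-b) and c) hold for all estimators $\widehat S$ and all estimated projectors $\widehat P$ of rank at most $d_n=o(n)$.
\end{Th}

Condition (C) excludes informative components in the middle or at the bottom of the spectrum. It holds whenever $\nu$ dominates a positive multiple of Lebesgue measure on $[0,b(\nu)]$; see Section \ref{sec:last}.

We next compare the optimum with the SVD of the zero-filled matrix.

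\begin{cor}[Suboptimality of zero filling]\label{cor:zero}
Let $\tau_1$ be as in \eqref{eq:tau1}.

\noindent a) Suppose that no $\theta_i$ equals $\theta_c(\mu_{\tau_1})$. If the column and row spaces of $\widehat S$ lie in the spans of the $o(n)$ leading left and right singular vectors of $\wtX$, then along every admissible sequence
\[
\liminf_n\E\|\widehat S-S\|_F^2\ge\sum_{i=1}^r\big(\theta_i^2-w(\theta_i;\mu_{\tau_1})^2\big).
\]

\noindent b) We have $\tau_*\le\tau_1$. Equality holds if and only if $\mu$ is a Mar\v{c}enko--Pastur law, that is, the limiting singular value distribution of a multiple of $G$.

\noindent c) Suppose $\tau_*<\tau_1$. Then $w(\theta;\mu_{\tau_*})>w(\theta;\mu_{\tau_1})$ for every $\theta>\theta_c(\mu_{\tau_*})$. If also $D'_\mu(b^+)=-\infty$, then $\theta_c(\mu_{\tau_*})<\theta_c(\mu_{\tau_1})$.
\end{cor}

The edge condition in c) is the one used in \cite{N}. Under it, every noise spectrum other than the white one has an interval of signal strengths on which the leading singular vectors of $\wtX$ are uninformative and Algorithm 1 is not.

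\subsection{A new algorithm for improved denoising}\label{sec:alg}

Put $\kappa=(1-p)/p$, and fix a target level $\tau>\tau_*$. For a law $\lambda$ and an odd polynomial $h$, define
\[
\dv_\lambda h=(1-c)\int\frac{h(x)}{x}\,d\lambda(x)+c\iint\frac{xh(x)-yh(y)}{x^2-y^2}\,d\lambda(x)\,d\lambda(y).
\]
Starting from $F_0=0$, iterate
\begin{equation}\label{eq:iter}
R_t=F_{t-1}+p^{-1}M\odot(W-F_{t-1}),\qquad F_t=R_t-h_t(R_t).
\end{equation}
Only observed entries of $W$ are used. The odd polynomials $h_t$ and the levels $\tau_t$ are chosen, starting from \eqref{eq:tau1}, so that
\begin{equation}\label{eq:se}
\dv_{\mu_{\tau_t}}h_t=1,\qquad \tau_{t+1}=\kappa\Big(\int h_t^2\,d\mu_{\tau_t}-\tau_t\Big).
\end{equation}
By Lemma \ref{lem:J}-a), the infimum of $\int h_t^2\,d\mu_{\tau_t}$ under this constraint is $1/J(\mu_{\tau_t})$. While $\tau_t>\tau$, the ratio $\tau_{t+1}/\tau_t$ can therefore be brought arbitrarily close to
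\[
\kappa\Big(\frac1{\tau_tJ(\mu_{\tau_t})}-1\Big)\le\kappa\Big(\frac1{\tau J(\mu_\tau)}-1\Big)<1 .
\]
So we can arrange that $\tau_T\le\tau$ for some finite $T$. The \emph{imputed matrix at level $\tau$} is
\[
R[W]=R_T+\sqrt{\tau-\tau_T}\,G' .
\]
The last term only serves to make the level exactly $\tau$. We write $R[X]$ for the matrix obtained from $X$ in place of $W$, with the same $M$, $G'$ and $h_t$.

\begin{Th}[Gaussian equivalence along the signal]\label{th:equiv}
Let $X$ be bi-orthogonally invariant. Suppose that its singular value distribution tends to $\mu$ in probability and that $\sup_n\E\|X\|^k<\infty$ for every $k$. Let the signal vectors satisfy (A2) or be Gaussian. If $Q$ is a word in $X$, $R[X]$ and $R[W]$, and $y,y'$ are signal vectors of matching dimensions, then $y^TQy'$ converges in every $L^k$ to a constant. This constant is unchanged when $R[X]$ and $R[W]$ are replaced by $X+\sqrt\tau G$ and $W+\sqrt\tau G$. The same holds for zero filling, that is, for $T=1$ and $\tau=\tau_1$.
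\end{Th}

Theorem \ref{th:equiv} allows $R[W]$ to have $o(n)$ spurious outliers. The algorithm removes their effect with a small fraction of held-out entries. Its tuning parameters are:
\begin{itemize}
\item a level $\tau>\tau_*$ and a number $p_0<p$ with $\tau J(\mu_\tau)>1-p_0$;
\item a cut point $x_0>b(\mu_\tau)$ below all the outliers for $\mu_\tau$, and a cut point $x_1>b$ below all the outliers for $\mu$;
\item a tolerance $\epsilon'>0$ and an odd polynomial $g$, of degree $k$, that is within $\epsilon'$ of $0$ on $[0,b]$ and within $\epsilon'$ of the OptShrink rule $-2D_\mu/D_\mu'$ on $[x_1,b+\theta_1]$.
\end{itemize}
Put $C_0=1+(\sum_i\theta_i^2)^{1/2}$.

\medskip
\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Define $q$ by $(1-p_0)(1-q)^k=1-p$. Draw masks $M_0,M_1,\dots,M_k$ with Bernoulli parameters $p_0,q,\dots,q$, conditioned on their entrywise maximum being $M$. Unconditionally, these masks are independent.
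\item Compute the imputed matrix $R$ at level $\tau$, with $(M_0,p_0)$ in place of $(M,p)$.
\item Let $P$ and $P'$ project onto the left and right singular vectors of $R$ whose singular values exceed $x_0$.
\item Expand $g(W)$ into the words $W,\ WW^TW,\dots$. In each word, replace the $l$-th occurrence of $W$ by $q^{-1}M_l\odot W$. Call the result $\widehat g$.
\item Return the best rank $r$ approximation $\widehat S$ of $P\widehat gP'$, scaled down if necessary so that $\|\widehat S\|_F\le C_0$.
\end{enumerate}

\section{Examples, discussion and extensions}\label{sec:disc}

\subsection{White noise}
If $X=G$, then $\tau_*=(1-p)/p$ and $\mu_{\tau_*}$ is the limiting law of $G/\sqrt p$. The threshold is $c^{1/4}/\sqrt p$, in agreement with the missing-data theorem of \cite{N}.

\subsection{Missing entries can cost nothing}
Let $n=m$ and let $X$ be Haar orthogonal, so that $\mu$ is the point mass at $1$. The symmetrization of $\mu_\tau$ is the free convolution of a symmetric Bernoulli law and a semicircle law. With $y=1+\tau$, its moments of orders $2,4,6$ are $y$, $2y^2-1$ and $5y^3-6y+2$. Applying Lemma \ref{lem:J}-a) and the Cauchy--Schwarz inequality to $h(x)=x^3-x$ gives
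\[
\tau J(\mu_\tau)\ge\frac{(1+2\tau)^2}{(2+\tau)(1+5\tau)} .
\]
Letting $\tau\downarrow0$ and using monotonicity, we get $\tau J(\mu_\tau)\ge1/2$ for all $\tau$. Hence $\tau_*=0$ whenever $p>1/2$.

Here $\theta_c(\mu)=0$, and $w(\theta;\mu)/\theta=\rho^2/(\rho^2+1)>1/2$. For $r=1$ and \emph{every} $\theta>0$, Algorithm 1 therefore achieves an error below $3\theta^2/4$. By comparison, at $p=0.6$ Lemma \ref{lem:sub} shows that the leading singular vectors of $\wtX$ are uninformative for all $\theta<0.96$.

\subsection{Extensions}
Three limitations should be noted. First, the algorithm is tuned using $\mu$ and bounds on the outliers, and we have not analyzed a fully automatic tuning. Second, we expect that $R[W]$ has no spurious outliers, so that steps (3)--(5) could be replaced by running OptShrink on it. We have not proved this. Third, $\cR$ is a minimax risk. For a particular noise distribution with gaps in its spectrum, middle components may carry further information, as noted in \cite{N}.

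It would also be interesting to replace erasures by a general entrywise channel. The argument of Section \ref{sec:stein} uses the channel mainly through the approximation of the score matrix, so it may apply more widely.

\section{Preliminaries on added white noise}\label{sec:white}

\subsection{Free Fisher information}

Let $R=X+\sqrt\tau G$ have limiting law $\nu_\tau$. For $h(x)=x^{2k+1}$, the number $\dv_{\nu_\tau}h$ is the limit of $\sum_{j=0}^k n^{-1}\Tr(RR^T)^j\cdot m^{-1}\Tr(R^TR)^{k-j}$. Gaussian integration by parts and the concentration of traces therefore give, for every odd polynomial $h$,
\begin{equation}\label{eq:ibp}
n^{-1}\langle G,h(R)\rangle\to\sqrt\tau\,\dv_{\nu_\tau}h\qquad\text{in }L^2 .
\end{equation}

\begin{lemma}\label{lem:J}
Let $X$ be bi-orthogonally invariant, with deterministic, uniformly bounded singular values whose distribution tends to $\nu$. Let $\tau>0$ and $R=X+\sqrt\tau G$.

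\noindent a) The law $\nu_\tau$ has a bounded density. There is $\psi\in L^2(\nu_\tau)$ with $\dv_{\nu_\tau}h=\int h\psi\,d\nu_\tau$ for all odd polynomials $h$, and $\int\psi^2d\nu_\tau=J(\nu_\tau)$. Moreover $(m_2(\nu)+\tau)^{-1}\le J(\nu_\tau)\le\tau^{-1}$.

\noindent b) The function $\tau J(\nu_\tau)$ is nondecreasing.

\noindent c) $n^{-1}\E\|X-\E[X|R]\|_F^2\to\tau-\tau^2J(\nu_\tau)$.

\noindent d) $J(\nu_\tau)$ is jointly continuous in $\tau>0$ and in $\nu$, for weak convergence of laws supported in a fixed interval.
\end{lemma}

\begin{proof}
The posterior mean $\E[X|R]$ is a positive multiple of the gradient of the convex, bi-orthogonally invariant function $R\mapsto\log\E_X\exp(m\langle R,X\rangle/\tau)$. Such a function is a symmetric, even and convex function of the singular values. Its gradient has the same singular vectors as $R$, with nonnegative coefficients in the same order \cite{Le}. Thus, if $R=\sum_i\sigma_i\widehat u_i\widehat v_i^T$ with $\sigma_1\ge\dots\ge\sigma_n$,
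\begin{equation}\label{eq:order}
\E[X|R]=\sum_id_i\widehat u_i\widehat v_i^T,\qquad \|X\|\ge d_1\ge\dots\ge d_n\ge0 .
\end{equation}

Put $a=\tau^{-1/2}$. The derivative of $\sigma_i(aX+G)$ in $a$ is $\widehat u_i^TX\widehat v_i$, which has mean $\E d_i$. By \eqref{eq:order}, the expected singular values of $aX+G$, and all expected gaps between them, are nondecreasing in $a\ge0$. Let $Q_a$ be the quantile function of the limiting law of $aX+G$. It follows that $Q_a-Q_{a'}$ is nonnegative and nondecreasing whenever $a>a'\ge0$. Comparison with $a'=0$ shows that $\nu_\tau$ has a bounded density $f$, and that its support avoids $0$ if $c<1$. In particular, odd polynomials are dense in $L^2(\nu_\tau)$.

Let $\mathcal T(x)=\mathrm{p.v.}\int x(x^2-y^2)^{-1}d\nu_\tau(y)$, which is the Hilbert transform of the symmetrized law. The definition of $\dv$ shows that $\psi(x)=(1-c)/x+2c\,\mathcal T(x)$ represents it. We have the classical identity $\int\mathcal T^2d\nu_\tau=(\pi^2/12)\int f^3dx$; see \cite{V,PM}. If $c<1$, then $\int x^{-1}\mathcal T\,d\nu_\tau=0$ by antisymmetry. Hence $\int\psi^2d\nu_\tau=J(\nu_\tau)$. The lower bound in a) follows by testing against $h(x)=x$, and the upper bound follows from \eqref{eq:ibp} and Cauchy--Schwarz.

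A change of variables gives
\[
\tau J(\nu_\tau)=(1-c)^2\int_0^1Q_a^{-2}+\frac{\pi^2c^2}{3}\int_0^1(Q_a')^{-2}.
\]
Both terms are nonincreasing in $a$, which proves b).

By \eqref{eq:ibp}, the normalized squared error of $R-\tau h(R)$ tends in $L^1$ to $\tau-\tau^2J(\nu_\tau)+\tau^2\int(h-\psi)^2d\nu_\tau$. This gives the upper bound in c). For the lower bound, \eqref{eq:order} says that $d_i=\eta(\sigma_i)$ for a random, bounded, nondecreasing function $\eta$. Cut the half-line into finitely many intervals of small $\nu_\tau$-mass. In $L^2$ of the empirical law of $R$, every such $\eta$ is close to one of finitely many step functions on these intervals, and each step function is close to a fixed odd polynomial. So for any $\epsilon>0$, with probability tending to one, $\E[X|R]$ is within $\epsilon\sqrt n$ in Frobenius norm of one of finitely many fixed polynomial estimators. Each of these has limiting error at least $\tau-\tau^2J(\nu_\tau)$. This proves c).

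For d), scaling reduces to $\tau=1$. Suppose $\nu^{(k)}\to\nu$ and $J(\nu^{(k)}_1)\to J'$. Take as singular values the quantiles of $\nu^{(k(n))}$, with $k(n)\to\infty$ slowly. The error in c) then tends both to $1-J'$ and to $1-J(\nu_1)$.
\end{proof}

\subsection{Outliers}

Let $b(\nu)>0$ and $\tau>0$. For $z$ in the open first quadrant put
\[
\beta=1-c\tau\phi_{\nu_\tau}(z)/z,\qquad \omega^2=z^2\beta^2-\tau(1-c)\beta .
\]
The Dozier--Silverstein equation \cite{DS} states that
\begin{equation}\label{eq:DS}
\phi_{\nu_\tau}(z)/z=\beta\int\frac{d\nu(x)}{\omega^2-x^2}.
\end{equation}
The integral equals $(\beta^{-1}-1)/(c\tau)$, which has negative imaginary part. So $\omega$ can be taken in the open first quadrant. Substitution then gives
\begin{equation}\label{eq:sub}
D_{\nu_\tau}(z)=D_\nu(\omega),\qquad z^2=\zeta_\tau(\omega)^2:=\big(\omega+\tau\wtphi_\nu(\omega)\big)\big(\omega+c\tau\phi_\nu(\omega)\big).
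\end{equation}
We take $\zeta_\tau$ to be positive on $(b(\nu),\infty)$.

\begin{lemma}\label{lem:sub}
The set $\{\sigma>b(\nu):\zeta_\tau'(\sigma)>0\}$ is a half-line, and $z\mapsto\omega$ maps $(b(\nu_\tau),\infty)$ onto it. If $\theta\le\theta_c(\nu)$, then $w(\theta;\nu_\tau)=0$. If $\theta>\theta_c(\nu)$ and $\sigma$ is the outlier for $\nu$, then
\begin{equation}\label{eq:wtau}
w(\theta;\nu_\tau)=w(\theta;\nu)\,\max(\zeta'_\tau(\sigma),0).
\end{equation}
The last factor is at most $1$, and it is strictly decreasing in $\tau$ as long as it is positive.
\end{lemma}

\begin{proof}
Write $s=\sigma^2$ and $\gamma(s)=\int(s-x^2)^{-1}d\nu(x)$. Then
\begin{equation}\label{eq:zeta}
\zeta_\tau^2=s+\tau(1-c)+2c\tau\,s\gamma+c^2\tau^2s\gamma^2+c(1-c)\tau^2\gamma .
\end{equation}
The functions $\gamma$, $s\gamma$ and $s\gamma^2$ are positive, convex and strictly decreasing for $s>b(\nu)^2$. So $\zeta_\tau^2$ is convex in $s$, and its derivative is less than $1$ and strictly decreasing in $\tau$. Also $\zeta_\tau\ge\sigma$ increases with $\tau$. This proves the half-line property and the last assertion.

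On the image of the half-line, $\zeta_\tau$ has an analytic inverse, which agrees with $\omega$ near infinity. By \eqref{eq:DS}, this inverse continues $\phi_{\nu_\tau}$ analytically, with real values, across the image. Hence the image lies in $(b(\nu_\tau),\infty)$.

Conversely, $\omega^2$ is real analytic on $(b(\nu_\tau),\infty)$. It has positive derivative there, because as a function of $z^2$ it preserves the upper half-plane. If it took the value $b(\nu)^2$, then $\beta\neq0$ at that point, and \eqref{eq:DS} would continue $\gamma$ analytically, with real values, across $b(\nu)^2$. This is impossible. Hence $\omega>b(\nu)$ and $\zeta_\tau'(\omega)>0$ on the whole interval. The statements about $w$ now follow from \eqref{eq:sub} and the chain rule.
\end{proof}

When \eqref{eq:wtau} is positive, the outlier for $\nu_\tau$ is $\rho=\zeta_\tau(\sigma)$, and $\phi_{\nu_\tau}(\rho)=\rho\,\phi_\nu(\sigma)/(\sigma+c\tau\phi_\nu(\sigma))$. In particular, $w(\theta;\nu_\tau)$ and $\alpha(\theta;\nu_\tau)$ are continuous in $\tau\ge0$.

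\subsection{Spectral measures of the signal vectors}\label{sec:spec}

Let $H_0$ and $H$ be the symmetric dilations $\left(\begin{smallmatrix}0&A\\A^T&0\end{smallmatrix}\right)$ of $A=X+\sqrt\tau G$ and $A=W+\sqrt\tau G$. Put $\bu_i=(u_i,0)$ and $\bv_i=(0,v_i)$, and let $B_i$ be the matrix with these two columns. Write $\phi,\wtphi,D$ for the transforms of $\mu_\tau$, and let
\[
K=\diag(\phi,\wtphi),\qquad \Omega=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad T_i=(I-\theta_iK\Omega)^{-1}.
\]
By invariance, $B_i^T(z-H_0)^{-1}B_j\to\delta_{ij}K(z)$. Since $H=H_0+\sum_i\theta_iB_i\Omega B_i^T$, the resolvent identity gives $B_i^T(z-H)^{-1}B_j\to\delta_{ij}T_iK$, where
\begin{equation}\label{eq:Sigma}
T_iK=\frac1{1-\theta_i^2D}\begin{pmatrix}\phi&\theta_iD\\ \theta_iD&\wtphi\end{pmatrix}=:\int\frac{d\Sigma_i(x)}{z-x}.
\end{equation}
Outside $[-b(\mu_\tau),b(\mu_\tau)]$, the matrix-valued measure $\Sigma_i$ vanishes if $\theta_i\le\theta_c(\mu_\tau)$. Otherwise it consists there of atoms at the outlier and its negative, with total mass $\diag(\alpha(\theta_i;\mu_\tau),\widetilde\alpha(\theta_i;\mu_\tau))$.

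\section{Proof of Theorem \ref{th:equiv}}

\subsection{Graph moments}

By \emph{letters} we mean a finite family $\bL$ of $n\times m$ random matrices with the following properties. The family is jointly bi-orthogonally invariant and independent of $M$. Its operator norms are bounded in every $L^k$. For each square word $A$, the trace of $A$ divided by its size converges in probability to a constant, which we denote by $\tr A$.

Let $\cG$ be a bipartite multigraph with row vertices and column vertices, and with each edge marked by a letter. Give the vertices distinct indices, so that each edge selects a matrix entry. Let $\mathfrak m(\cG)$ be the expected product of these entries. Call $\cG$ a \emph{cactus} if each edge lies on exactly one simple cycle; a double edge counts as a cycle. The next lemma is a rectangular version of a known fact \cite{CDM}.

\begin{lemma}\label{lem:graph}
Let $\cG$ have $V$ vertices and $\ell$ components. Then $\mathfrak m(\cG)=O(m^{\ell-V})$, with a constant that depends on the letters only through their norm bounds. If $\cG$ is not a cactus, then $m^{V-\ell}\mathfrak m(\cG)\to0$. If it is, then $m^{V-\ell}\mathfrak m(\cG)$ tends to a product over the cycles of $\cG$, in which each factor depends only on the word along that cycle.
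\end{lemma}

\begin{proof}
By sign invariance we may assume that all degrees are even. Let there be $2k$ edges. For pairings $a,a'$ of the edges, let $\#(a,a')$ be the number of loops in their union. Then $d(a,a')=k-\#(a,a')$ is a metric. The orthogonal Weingarten formula \cite{CS} writes $\mathfrak m(\cG)$ as a sum of terms
\[
\mathrm{Wg}_n(a,a')\,\E\Big[\prod_{\text{loops of }(a',b')}\Tr(\text{word of the loop})\Big]\,\mathrm{Wg}_m(b',b).
\]
Here $a$ pairs edges with a common row vertex, $b$ pairs edges with a common column vertex, and $a',b'$ are arbitrary. Moreover $n^{k+d(a,a')}\mathrm{Wg}_n(a,a')$ converges, and its limit is multiplicative over the loops of $(a,a')$.

By the triangle inequality, each term is $O(m^{\#(a,b)-2k})$. The leading terms have $a,a',b',b$ in this order on a geodesic. Then $a'$ and $b'$ respect the loops of $(a,b)$, so the leading coefficient factors over these loops.

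The loops of $(a,b)$ are edge-disjoint closed trails of $\cG$. They are therefore independent in its cycle space modulo $2$, and $\#(a,b)\le2k-V+\ell$. Equality holds exactly when $\cG$ is a cactus and the trails are its cycles.
\end{proof}

\subsection{Normalized traces}

Put $\Xi=M/p-1$ entrywise. Its entries are independent, bounded and centered, with variance $\kappa$. Consider a recursion
\[
Z_t=\Xi\odot E_t(\bL,Z_1,\dots,Z_{t-1}),\qquad 1\le t\le T,
\]
where each $E_t$ is a linear combination of words of shape $n\times m$. Define recursively centered, jointly Gaussian matrices $G_1,\dots,G_T$, independent of $\bL$ and independent across positions, by
\[
\E[(G_s)_{ij}(G_t)_{ij}]=\frac\kappa m\tr(E_sE_t^T).
\]
On the right, $E_s$ and $E_t$ are evaluated at $(\bL,G_1,G_2,\dots)$. For an $n\times m$ word $Q$ in these matrices, put
\[
\partial_sQ=\sum_{Q=AG_sB}\tr A\,\tr B ,
\]
where the sum runs over the untransposed occurrences of $G_s$. Extend $\partial_s$ linearly.

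\begin{prop}\label{prop:bulk}
Suppose that $\partial_sE_t=0$ for all $s<t$. Then the normalized trace of every square word in $(\bL,Z_1,\dots,Z_T)$ converges, in every $L^k$, to the same constant as for $(\bL,G_1,\dots,G_T)$.
\end{prop}

\begin{proof}
\emph{Diagrams.} Expand a trace completely in terms of $\bL$ and $\Xi$. Each term is a sum over indices attached to the vertices of a cycle whose edges are letters. Each occurrence of a $Z_t$ expands into an arc of this cycle and supplies a factor $\Xi_{ij}$, where $i$ and $j$ are the indices at the ends of the arc. We call this factor a \emph{chord} at \emph{position} $(i,j)$.

Chords created while expanding the arc of a given chord are its \emph{descendants}. Two chords have edge-disjoint arcs unless one descends from the other. A chord is \emph{top-level} if it descends from no other. A vertex is \emph{outer} if it is interior to no arc. The ends of top-level chords are outer.

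Group the index assignments by the partition $\pi$ of the vertices that they induce, and let $\cG_\pi$ be the quotient graph. The expected product of the chords depends only on $\pi$. It vanishes if some chord is alone at its position.

Apply Lemma \ref{lem:graph} to several cycles at once. It shows that normalized traces are bounded in every $L^k$. It also shows that their variances tend to zero, because partitions linking two cycles are negligible and the others factor. Both facts remain true if the terms carry bounded weights depending only on $\pi$. So it suffices to compute expectations.

Call $\pi$ \emph{contributing} if $\cG_\pi$ is a cactus and no chord is alone at its position. Only these partitions matter in the limit. The quotient of a cycle is a cactus exactly when $\pi$ is noncrossing, which means that no two classes occur in the cyclic order $x,y,x,y$.

Write $A\approx B$ if $n^{-1}\E\|A-B\|_F^2\to0$. All matrices below have bounded normalized Schatten moments of every order. By H\"older's inequality, $\approx$ is preserved by polynomials. It is also preserved by $A\mapsto\Xi\odot A$.

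Call an assignment \emph{proper} if no chord has the same position as one of its descendants. Let $Z_t^\circ$ be the sum over proper assignments in the expansion of $Z_t$. Then $Z^\circ_t=\Xi\odot E_t^\circ$, where $E_t^\circ$ is the same sum without the factor of the top-level chord.

\smallskip
\emph{Step 1: the matrices $Z_t^\circ$ behave like Gaussian matrices.} Let $\pi$ be proper and contributing. Take any chord $d$, and another chord $d'$ at the same position. Their arcs are edge-disjoint. Since $\pi$ is noncrossing, their ends occur in the cyclic order $x,y,y,x$, and no third chord has this position.

Consider a vertex interior to $d$ that lies in neither class $x$ nor class $y$. Its whole class lies in the interiors of $d$ and $d'$, since a member anywhere else would create a crossing with $x$ or with $y$. By properness, every descendant of $d$ has such a vertex as one of its ends. This proves the following.
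\begin{equation}\label{eq:confine}
\parbox{0.85\textwidth}{If the classes of both ends of a chord contain outer vertices, then the chord is top-level.}
\end{equation}

Consequently the top-level chords are matched in pairs $(d,d')$, and descendants of a pair are matched only with descendants of the same pair. So $\pi$ is specified by two independent kinds of data:
\begin{itemize}
\item a noncrossing partition of the outer vertices, in which the top-level chords, regarded as edges, form double edges;
\item for each such double edge, a proper contributing partition of the cycle obtained by joining the two arcs at their ends.
\end{itemize}
Conversely, any such data give a proper contributing partition. Indeed, $\cG_\pi$ arises from the first cactus by substituting the inner cacti for the double edges.

The moments of the letters factor accordingly, by Lemma \ref{lem:graph}. The moments of $\Xi$ factor because different pieces use different positions. Sum over the inner partition and the inner indices for a pair of occurrences of $Z_s^\circ$ and $Z_t^\circ$. This gives the double edge the weight $(\kappa/m)\tr(E_s^\circ E_t^{\circ T})$, to leading order.

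For Gaussian matrices independent of $\bL$, a cactus has nonzero moment only if their edges form double edges, and each double edge is weighted by a covariance. Hence $(\bL,Z^\circ)$ has the limiting traces of $\bL$ together with a Gaussian family of covariance $(\kappa/m)\tr(E_s^\circ E_t^{\circ T})$.

\smallskip
\emph{Step 2: the effect of properness.} Let $Q$ be an $n\times m$ word in $(\bL,Z^\circ)$. Define $Q^\circ_{ij}$ by discarding from $Q_{ij}$ all assignments with a chord at $(i,j)$. We claim that
\begin{equation}\label{eq:chain}
Q-Q^\circ\approx\sum_{Q=AZ_s^\circ B}\diag(A)\,Z_s^\circ\,\diag(B)\approx\sum_{Q=AZ_s^\circ B}(\tr A\,\tr B)\,Z_s^\circ .
\end{equation}
Let $\Delta$ be the difference of the first two expressions. In $\Delta_{ij}$, an assignment has the weight
\[
\mathbf 1\{\text{some chord is at }(i,j)\}-\#\{\text{untransposed top-level chords at }(i,j)\}.
\]
Consider a contributing partition for $\Tr\Delta\Delta^T$. The two vertices that carry $i$ and $j$ are outer, so by \eqref{eq:confine} only top-level chords can be at $(i,j)$. Each copy of $Q$ is a path from $i$ to $j$. A transposed chord at $(i,j)$ on this path, or two chords at $(i,j)$, would create the pattern $i,j,i,j$. So the weight vanishes, and $\Delta\approx0$.

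Next, $\sum_iA_{ii}^2$ expands over two cycles with a common vertex. In a cactus they share no other vertex, so their moments factor. The average of $\E A_{ii}^2$ therefore tends to $(\tr A)^2$. Thus $\diag(A)\approx(\tr A)I$, and likewise for $B$. This proves \eqref{eq:chain}.

\smallskip
\emph{Step 3: induction.} Suppose that $Z_s\approx Z_s^\circ$ for $s<t$, and that the covariances in Step 1 agree with those of the $G_s$ for indices below $t$. By definition, $E_t^\circ=E_t(\bL,Z^\circ)^\circ$. Then \eqref{eq:chain} and the hypothesis $\partial_sE_t=0$ give
\[
E_t^\circ\approx E_t(\bL,Z^\circ)\approx E_t(\bL,Z).
\]
Hence $Z_t^\circ\approx Z_t$, and by Step 1 the covariances also agree at index $t$.
\end{proof}

For the iteration \eqref{eq:iter}, put $Z_t=R_t-W$. Then
\[
Z_1=\Xi\odot W,\qquad Z_{t+1}=\Xi\odot(W-F_t)=\Xi\odot\big(h_t(W+Z_t)-Z_t\big).
\]
When the input is a letter with limiting law $\mu$, the hypothesis of Proposition \ref{prop:bulk} is the first condition in \eqref{eq:se}. By \eqref{eq:ibp}, the variances then follow the recursion in \eqref{eq:se}.

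\subsection{Passing to the signal directions}

It suffices to show that the expectation of every finite product of forms $y^TQy'$ has the same limit as in the Gaussian model. In that model, each form converges to a constant.

We first reduce to Gaussian signal vectors. The iteration is equivariant under signed permutations of rows and columns. So we may apply uniformly random signed permutations to the signal vectors. Expand the product in terms of $X$, $G'$, $\Xi$ and these vectors. The diagrams are now unions of paths, possibly of length zero, with a vector entry at each end of each path.

For a partition $\pi$, the mean product of the vector entries vanishes unless each class carries an even number of them. If $\ell_1$ row classes and $\ell_2$ column classes carry entries, this mean equals
\[
n^{-\ell_1}m^{-\ell_2}\Big(\prod_{\text{these classes}}\ \sum_x\ \prod_{y\text{ in the class}}y(x)+o(1)\Big).
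\]
By (A2), the sum over $x$ tends to a Kronecker delta for a class with two entries, and to zero for a class with four or more. Gaussian vectors give the same asymptotics. Every component of $\cG_\pi$ contains a class that carries entries, so by Lemma \ref{lem:graph} the remaining sum over indices is $O(n^{\ell_1+\ell_2})$. The expectations for the two kinds of vectors thus differ by $o(1)$.

Now let the vectors be Gaussian. After multiplication by suitable powers of $\|u_1\|^2$ and $\|v_1\|^2$, which tend to $1$, the product of forms is the trace of a word containing at least one factor $u_iv_j^T$ or its transpose. Replace each vector by a matrix $U_i$ or $V_i$ with $k$ independent columns of the same distribution, and treat the matrices $U_iV_j^T$ as letters.

Let $\mathcal E_n(k)$ be the expected trace of one diagram. By Wick's formula it is a polynomial in $k$ of bounded degree, and $\mathcal E_n(0)=0$. Lemma \ref{lem:graph} gives $|\mathcal E_n(k)|\le Cn$ for $0\le k\le n$. So the polynomial $x\mapsto\mathcal E_n(xn)/n$ has bounded coefficients, and
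\begin{equation}\label{eq:rank}
\mathcal E_n(1)=O(1),\qquad \mathcal E_n(k)/k=\mathcal E_n(1)+O(k/n).
\end{equation}
The same holds in the Gaussian model.

Take $k=\lfloor\epsilon n\rfloor$ and $W^\epsilon=X+\sum_i\theta_iU_iV_i^T$. Apply Proposition \ref{prop:bulk} jointly to the iterations on $X$ and on $W^\epsilon$. In the second iteration, rescale each $h_t$ so that its divergence equals $1$. As $\epsilon\to0$, the limiting mixed moments of $(X,W^\epsilon)$ tend to those of $(X,X)$. By induction on $t$, the scaling factors tend to $1$, and the variances and the covariance of the two final Gaussian matrices all tend to $\tau/m$. By \eqref{eq:rank}, these changes of coefficients alter the expected trace divided by $k$ by an amount that vanishes with $\epsilon$. Letting $n\to\infty$ and then $\epsilon\to0$ in \eqref{eq:rank} proves the theorem. \qed

\smallskip
The limiting spectral measures are compactly supported. By the method of moments and polarization, the theorem therefore extends to forms $y^Tf(H)y'$. Here $H$ is the dilation of $R[W]$, the vectors $y,y'$ are polynomials in the above matrices applied to signal vectors, and $f$ is bounded and continuous almost everywhere for the limiting measures. We use this extension freely.

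\section{Proof of Theorem \ref{th:main}-a)}

The loss is bounded. By conditioning and passing to subsequences, we may assume that the singular values of $X$ are deterministic. By continuity, we can choose $\tau>\tau_*$ so that replacing $\tau_*$ by $\tau$ changes the quantities in \eqref{eq:risk} by less than $\epsilon/2$. All limits below are in probability.

By Proposition \ref{prop:bulk}, the singular value distribution of $R[X]$ tends to $\mu_\tau$. The same is true of $R=R[W]$. Indeed, \eqref{eq:rank} and the reduction to Gaussian vectors show that the diagrams containing $S$ contribute $O(1)$, in every $L^k$, to an unnormalized trace. Hence $P$ and $P'$ have rank $o(n)$. Theorem \ref{th:equiv} and \eqref{eq:Sigma} give
\begin{equation}\label{eq:PSP}
u_i^TPu_j\to\delta_{ij}\alpha(\theta_i;\mu_\tau),\qquad v_i^TP'v_j\to\delta_{ij}\widetilde\alpha(\theta_i;\mu_\tau).
\end{equation}
Therefore
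\[
\|S-PSP'\|_F^2=\|S\|_F^2-\|PSP'\|_F^2\to\sum_i\big(\theta_i^2-w(\theta_i;\mu_\tau)^2\big).
\]
We show in two steps that $\widehat S$ is close to $PSP'$.

\smallskip
\emph{Step 1: $Pg(W)P'$ is close to $PSP'$.} Let $\Pi$ and $\Pi'$ project onto the left and right singular vectors of $W$ with singular values above $x_1$. We use the following complete-data results of \cite{BN,N}. For each $i$ with $\theta_i>\theta_c(\mu)$, the singular value $\sigma_i(W)$ tends to the corresponding outlier. The associated singular vectors satisfy $\widehat u_i^TS\widehat v_j\to\delta_{ij}w(\theta_i;\mu)$. All other singular values are at most $b+o(1)$. It follows that
\begin{equation}\label{eq:gW}
\|g(W)-\Pi S\Pi'\|\le\epsilon'+o(1).
\end{equation}

We claim that $Py\to0$ for $y=(I-\Pi)u_i$. First consider the Gaussian model $R=W+\sqrt\tau G$, conditionally on $W$. The theorem of \cite{HLNV} on bilinear forms states that, for $W$ and $y$ of bounded norm,
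\[
y^T(z^2-RR^T)^{-1}y-\beta\,y^T(\omega^2-WW^T)^{-1}y\to0 ,
\]
with $\beta,\omega$ as in \eqref{eq:DS} for $\nu=\mu$. Every limit of the spectral measure of $y$ for $WW^T$ is supported in $[0,b^2]$. By Lemma \ref{lem:sub}, $\omega>b$ for $z>b(\mu_\tau)$. So every limit of the second term continues analytically, with real values, to all such $z$. Hence $\chi(RR^T)y\to0$ for every bounded continuous $\chi$ that vanishes on $[0,b(\mu_\tau)^2]$.

Since $W$ has no singular values near $x_1$, the vector $y$ can be approximated in norm by polynomials in $WW^T$ applied to $u_i$. Theorem \ref{th:equiv} thus transfers the conclusion to $R[W]$. Taking $\chi=1$ on $[x_0^2,\infty)$ proves the claim. The same argument on the right gives $P'(I-\Pi')v_i\to0$. With \eqref{eq:gW}, we obtain $\|Pg(W)P'-PSP'\|\le\epsilon'+o(1)$.

\smallskip
\emph{Step 2: $\|P(\widehat g-g(W))P'\|\to0$.} Put $\Xi_l=M_l/q-1$ and $N_l=\Xi_l\odot W$. Lata{\l}a's inequality \cite{La} states that a matrix $N$ with independent centered entries satisfies
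\[
\E\|N\|\le C\Big[\max_i\Big(\sum_j\E N_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\E N_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\E N_{ij}^4\Big)^{1/4}\Big].
\]
We apply it conditionally on $X$. Each row and column of $X$ has bounded length and a uniformly distributed direction. It follows that $\E\sum_{i,j}X_{ij}^6=O(1/m)$ and $\E\max_i\sum_jX_{ij}^4=O(1/m)$, and similarly for columns. So $\E\|N_l\|=O(1)$.

For $L\ge1$, let $X^L$ keep only the entries of $X$ of modulus at most $L/\sqrt m$. The discarded entries satisfy $1\le mX_{ij}^2/L^2$. The bounds just stated, together with (A2), therefore give
\begin{equation}\label{eq:tail}
\limsup_n\E\|\Xi_l\odot(W-X^L)\|\le CL^{-1/2}.
\end{equation}

By telescoping, $P(\widehat g-g(W))P'$ is a finite sum of terms $AN_lB$ or $AN_l^TB$. Here $A$ and $B$ have norm $O(1)$ and rank at most $d=o(n)$, and they are independent of $M_l$. For fixed unit vectors $y,y'$, the variable $y^T(\Xi_l\odot X^L)y'$ is conditionally sub-Gaussian with variance proxy $CL^2/m$. A net argument in two subspaces of dimension $d$ then gives
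\[
\|A(\Xi_l\odot X^L)B\|=O\big(L\sqrt{d/m}\big)=o(1),
\]
and likewise for the transposed terms. Combining this with \eqref{eq:tail} and letting $L\to\infty$ completes the step.

\smallskip
The matrix $PSP'$ has rank at most $r$, and its Frobenius norm is eventually below $C_0$. The two steps thus give $\|\widehat S-PSP'\|_F\le2\sqrt{2r}\,\epsilon'+o(1)$. This proves the risk bound for small $\epsilon'$. By \eqref{eq:PSP}, $\widehat Sv_i$ is within $O(\epsilon')+o(1)$ of $\theta_i\widetilde\alpha(\theta_i;\mu_\tau)Pu_i$. If $\alpha(\theta_i;\mu_\tau)>0$, the column space of $\widehat S$ therefore contains a vector close to $Pu_i/\|Pu_i\|$. This proves the overlap bound. \qed

\section{Proof of Theorem \ref{th:bayes}}

In this section $\mu=\nu_\delta$. Put $\Psi(\tau)=\tau J(\mu_\tau)=\frac{\tau}{\tau+\delta}\cdot(\tau+\delta)J(\nu_{\tau+\delta})$. By Lemma \ref{lem:J}, $\Psi$ is continuous and strictly increasing, and
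\[
\frac{\tau}{\tau+m_2(\mu)}\le\Psi(\tau)\le\frac\tau{\tau+\delta}.
\]
So $\tau_*(p)$ is positive and continuous in $p$, and $\Psi(\tau_*(p))=1-p$.

\subsection{The score of the incomplete noise}

Given $M$, the observed entries of $X$ have a smooth positive density $f_M$. Differentiating the Gaussian convolution gives
\begin{equation}\label{eq:Gamma}
\nabla\log f_M(M\odot X)=-m\Gamma,\qquad \Gamma=\delta^{-1/2}\,\E[G^\circ\mid M,M\odot X].
\end{equation}
The matrix $\Gamma$ vanishes at unobserved positions. Let $\psi$ be the function of Lemma \ref{lem:J}-a) for $\mu_{\tau_*}$.

\begin{prop}\label{prop:score}
Let $h$ be an odd polynomial, and let $R[X]$ be imputed at level $\tau>\tau_*$. Then
\[
\lim_{\tau\downarrow\tau_*}\lim_{n\to\infty}n^{-1}\E\|\Gamma-h(R[X])\|_F^2=\int(h-\psi)^2\,d\mu_{\tau_*}.
\]
\end{prop}

\begin{proof}
The matrix $h(R[X])$ is a function of $(M,M\odot X,G')$. Proposition \ref{prop:bulk}, with the letters $X^\circ,G^\circ,G'$, and Gaussian integration by parts give
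\[
n^{-1}\E\langle\Gamma,h(R[X])\rangle=\delta^{-1/2}n^{-1}\E\langle G^\circ,h(R[X])\rangle\to\dv_{\mu_\tau}h .
\]
Also $n^{-1}\E\|h(R[X])\|_F^2\to\int h^2d\mu_\tau$. So it remains to prove that
\begin{equation}\label{eq:fisher}
n^{-1}\E\|\Gamma\|_F^2\to J(\mu_{\tau_*})=(1-p)/\tau_* .
\end{equation}

We now let $p$ vary. Put $x=\sqrt m\,X^\circ_{11}$, and let $\mathcal D_p$ consist of the mask and the observed entries of $X$ away from position $(1,1)$. Let $e_n(p,s)$ be the minimum mean squared error for $x$ given $\mathcal D_p$ and $\sqrt s\,x+\xi$, where $\xi$ is an independent standard Gaussian variable. The function $e_n$ is bounded, and it is nonincreasing in $p$. It is uniformly Lipschitz in $s$, because $-\partial_se_n$ is the mean square of the conditional variance, which is at most $\E x^4=O(1)$. A linear update shows that
\begin{equation}\label{eq:lin}
e_n(p,s)\le\frac{e_n(p,0)}{1+s\,e_n(p,0)}.
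\end{equation}

\emph{An upper bound from the iteration.} Run \eqref{eq:iter} on $X$ until $\tau_T\le\tau$, and put $E=X-F_{T-1}$. By Proposition \ref{prop:bulk}, $n^{-1}\E\|E\|_F^2\to\tau_T/\kappa$. Also $n^{-1}\E\langle Z_T,E\rangle\to0$, by Gaussian integration by parts and the vanishing divergence of $E$. Since $\langle Z_T,E\rangle=p^{-1}\|M\odot E\|_F^2-\|E\|_F^2$, the exchangeability of rows and of columns gives
\[
\E[\,mE_{11}^2\mid M_{11}=0\,]\to\tau_T/\kappa .
\]
On the event $M_{11}=0$, the matrix $F_{T-1}$ is a function of $\mathcal D_p$. The left side is therefore at least $e_n(p,0)+\delta$. Let $\tau\downarrow\tau_*(p)$ and use \eqref{eq:lin}. With $V(p)=p\,\tau_*(p)/(1-p)$, we obtain
\begin{equation}\label{eq:upper}
\limsup_ne_n(p,s)\le e(p,s):=\frac{V(p)-\delta}{1+s(V(p)-\delta)} .
\end{equation}

\emph{The area identity.} In a Gaussian channel, the derivative of the mutual information with respect to the signal-to-noise ratio is half the minimum mean squared error \cite{GSV}. We compute $I(X^\circ;X)$ in two ways. First reveal the entries of $X$ at independent uniform times $p\in[0,1]$. The chain rule gives
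\[
\frac{2}{nm}I(X^\circ;X)=2\int_0^1I\big(x;\,x+\sqrt\delta\,\xi\mid\mathcal D_p\big)\,dp=\int_0^1\!\int_0^{1/\delta}e_n(p,s)\,ds\,dp .
\]
Second, raise the signal-to-noise ratio of all entries together. Lemma \ref{lem:J}-c) and dominated convergence give
\begin{equation}\label{eq:area}
\frac2{nm}I(X^\circ;X)\to\int_\delta^\infty\Big(\frac1t-J(\nu_t)\Big)dt=\int_0^\infty\Big(\frac\tau{\tau+\delta}-\Psi(\tau)\Big)\frac{d\tau}\tau .
\end{equation}
The last integral is the measure of the region $\{\Psi(\tau)<1-p<\tau/(\tau+\delta)\}$ for $dp\,d\tau/\tau$. For fixed $p$, this region is the interval $\delta(1-p)/p<\tau<\tau_*(p)$. So \eqref{eq:area} equals
\[
\int_0^1\log\frac{V(p)}\delta\,dp=\int_0^1\!\int_0^{1/\delta}e(p,s)\,ds\,dp .
\]
Thus the integral of $e_n$ tends to that of $e$. Together with \eqref{eq:upper} and boundedness, this gives $e_n\to e$ in $L^1$. Monotonicity in $p$, the Lipschitz bound in $s$ and the continuity of $e$ then give convergence at every point of $(0,1)\times[0,1/\delta]$.

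At an observed position, the error in estimating $x$ is $\sqrt\delta$ times the error in estimating $\sqrt m\,G^\circ_{11}$, up to sign. Hence
\[
n^{-1}\E\|\Gamma\|_F^2=\frac p\delta\Big(1-\frac{e_n(p,1/\delta)}\delta\Big)\to\frac p{V(p)}=\frac{1-p}{\tau_*},
\]
which is \eqref{eq:fisher}.
\end{proof}

\subsection{The score vectors generate the bulk}

Fix one of the $\theta_i$ and call it $\theta$. Put $\lambda=\mu_{\tau_*}$, let $\bar\lambda$ be its symmetrization, and let $\widetilde\lambda$ be $c\bar\lambda$ plus an atom of mass $1-c$ at $0$. Extend $\psi$ to an odd function.

On $\mathcal H=L^2(\bar\lambda)\oplus L^2(\widetilde\lambda)$, let $\mathsf H_0$ be multiplication by the variable. Put $e_1=(1,0)$, $e_2=(0,1)$, and
\[
\mathsf H=\mathsf H_0+\theta(e_1e_2^*+e_2e_1^*),\qquad s_1=ce_1-\theta\psi(\mathsf H_0)e_2,\qquad s_2=e_2-\theta\psi(\mathsf H_0)e_1 .
\]
The system $(\mathsf H_0,\mathsf H,e_1,e_2)$ is the limit of $(H_0,H,\bu_i,\bv_i)$ from Section \ref{sec:spec} at level $\tau_*$, in the sense that inner products of polynomial vectors converge. In particular, the spectral measure $\Sigma$ of $(e_1,e_2)$ for $\mathsf H$ is given by \eqref{eq:Sigma}. We drop the index $i$ from $T_i$. Let $\mathcal O=\{\pm\rho\}$ if $\theta$ has an outlier $\rho$ for $\lambda$, and let $\mathcal O$ be empty otherwise.

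\begin{lemma}\label{lem:span}
Under (C), the closed span of the vectors $f(\mathsf H)s_1$ and $f(\mathsf H)s_2$, with $f$ bounded and continuous, contains $e_a-\mathbf 1_{\mathcal O}(\mathsf H)e_a$ for $a=1,2$.
\end{lemma}

\begin{proof}
We first show that $\Sigma$ is absolutely continuous with respect to $\bar\lambda$ outside $\mathcal O\cup\{0\}$. By symmetry it suffices to consider the positive axis. We have $\operatorname{Im}(TK)=T(\operatorname{Im}K)T^*$. So $\Sigma$ is dominated by a multiple of $\bar\lambda$ near every $x>0$ near which $T$ is bounded in the upper half-plane. The entries of $T$ are $1$, $\theta\phi$ and $\theta\wtphi$, divided by $1-\theta^2D$, and $D\sim c\phi^2$ when $\phi$ is large. Hence $T$ is bounded near $x$ unless $D(z_k)\to\theta^{-2}$ along some sequence $z_k\to x$.

Suppose such a sequence exists. Apply \eqref{eq:sub} to $\lambda=\nu_t$, where $t=\delta+\tau_*$. Then $D_\nu(\omega_k)\to\theta^{-2}$. The $\omega_k$ are bounded, since $D_\nu$ vanishes at infinity. They cannot accumulate on $[0,b(\nu)]$, by (C). They cannot accumulate off the real axis, since there $\phi_\nu$ and $\wtphi_\nu$ both have negative imaginary part and their product is not positive. So $\theta>\theta_c(\nu)$, the $\omega_k$ tend to the outlier $\sigma$ for $\nu$, and $x=\zeta_t(\sigma)$.

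There is thus at most one exceptional point $x$, and it matters only if $\Sigma$ has an atom there. Suppose it does, and let $z\to x$ vertically. Then $\omega\to\sigma$, the functions $\phi$ and $\wtphi$ have positive limits, and
\[
\frac{z-x}{1-\theta^2D(z)}\to\frac{\zeta_t'(\sigma)}{-\theta^2D_\nu'(\sigma)}.
\]
Positivity of the atom forces $\zeta_t'(\sigma)>0$. Then $x\in\mathcal O$ by Lemma \ref{lem:sub}. This proves the absolute continuity. On the imaginary axis $D$ is negative, so \eqref{eq:Sigma} also gives $\Sigma_{11}(\{0\})=0$ and $\Sigma_{22}(\{0\})\le1-c$.

Next we compute the spectral measures between the $e_a$ and the score vectors. For large $z$, and hence for all nonreal $z$, Lemma \ref{lem:J}-a) gives
\[
\int\frac{\psi(x)}{z-x}\,d\bar\lambda(x)=\dv_\lambda\frac{x}{z^2-x^2}=\frac{1-c}z\,\phi+c\phi^2=D .
\]
Therefore
\[
\big(e_a^*(z-\mathsf H_0)^{-1}s_{a'}\big)_{a,a'}=\begin{pmatrix}c\phi&-\theta D\\-c\theta D&\wtphi\end{pmatrix}=(I-\theta K\Omega)\diag(c\phi,\wtphi).
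\]
By the resolvent identity, replacing $\mathsf H_0$ by $\mathsf H$ multiplies this matrix on the left by $T$. So
\begin{equation}\label{eq:dual}
\big(e_a^*(z-\mathsf H)^{-1}s_{a'}\big)_{a,a'}=\diag(c\phi,\wtphi).
\end{equation}

Let $y$ be orthogonal to the span in the statement. The pair $(e_1,e_2)$ is cyclic for $\mathsf H$. By the spectral theorem, $y$ is represented by a pair of Borel functions $(y_1,y_2)\in L^2(\Sigma)$. The span is invariant under the spectral projections of $\mathsf H$, so we may restrict to a set on which $y_1$ and $y_2$ are bounded. There \eqref{eq:dual} gives $\int fy_1\,d\bar\lambda=\int fy_2\,d\widetilde\lambda=0$ for all $f$. Thus $y_1=0$ almost everywhere for $\bar\lambda$, and $y_2=0$ almost everywhere for $\widetilde\lambda$. By the first part of the proof, $y=\mathbf 1_{\mathcal O}(\mathsf H)y$. Taking orthogonal complements proves the lemma.
\end{proof}

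\subsection{Integration by parts in the signal}\label{sec:stein}

We count $G'$, and any randomness used by the estimator, as part of the data. The posterior density of the signal vectors is proportional to
\[
\exp\Big(-\frac n2\sum_i\|u_i\|^2-\frac m2\sum_i\|v_i\|^2\Big)\,f_M(\wtX-M\odot S).
\]
By \eqref{eq:Gamma}, its logarithmic gradients in $u_i$ and $v_i$ at the true signal, padded with zeros, are $-m\bs_{i1}$ and $-m\bs_{i2}$, where
\[
\bs_{i1}=\big(\tfrac nmu_i-\theta_i\Gamma v_i,\ 0\big),\qquad \bs_{i2}=\big(0,\ v_i-\theta_i\Gamma^Tu_i\big).
\]
Let $A$ be a square matrix of size $n+m$ that is a bounded function of the data, and let $y\in\{\bu_i,\bv_i\}$. Integration by parts under the posterior shows that $m\,\E[\bs_{ia}^TAy]$ is either zero or the expected trace of a diagonal block of $A$. Hence
\begin{equation}\label{eq:stein}
|\E[\bs_{ia}^TAy]|\le m^{-1/2}\,\E\|A\|_F .
\end{equation}

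Fix $\epsilon\in(0,1)$. By Lemma \ref{lem:span}, for each $i$ there are bounded continuous functions $f_{aa'}$ and an even continuous function $\chi_i$ with values in $[0,1]$ such that
\[
\Big\|e_a-\chi_i(\mathsf H)e_a-\sum_{a'}f_{aa'}(\mathsf H)s_{a'}\Big\|\le\epsilon,\qquad \big\|\chi_i(\mathsf H)e_a-\mathbf 1_{\mathcal O}(\mathsf H)e_a\big\|\le\epsilon .
\]
With these functions fixed, choose an odd polynomial $h$ close to $\psi$ in $L^2(\lambda)$. Then choose $\tau>\tau_*$ close to $\tau_*$. From now on, $H_0$ and $H$ denote the dilations of $R[X]$ and $R[W]$ at level $\tau$. Note that $H$ is a function of the data.

The signal vectors are independent of $\Gamma$ and $R[X]$. Consequently
\[
\E\|(\Gamma-h(R[X]))v_i\|^2=m^{-1}\E\|\Gamma-h(R[X])\|_F^2 ,
\]
and similarly for $u_i$. By Proposition \ref{prop:score}, the vectors $\bs_{i1}$ and $\bs_{i2}$ are then as close as we wish, in mean square, to $c\bu_i-\theta_ih(H_0)\bv_i$ and $\bv_i-\theta_ih(H_0)\bu_i$. Theorem \ref{th:equiv} applies to these polynomial vectors, and the limits it gives are continuous in $\tau$. Our choices can thus be made so that
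\begin{equation}\label{eq:decomp}
\limsup_n\E\Big\|\bu_i-\chi_i(H)\bu_i-\sum_{a'}f_{1a'}(H)\bs_{ia'}\Big\|^2\le4\epsilon^2,
\end{equation}
and likewise for $\bv_i$ with $f_{2a'}$.

Since $\chi_i$ is even, we can write $\chi_i(H)\bu_i=(u_i^\chi,0)$ and $\chi_i(H)\bv_i=(0,v_i^\chi)$. The limits of $\|u_i^\chi\|^2$ and $\|v_i^\chi\|^2$ are within $O(\epsilon)$ of $\alpha(\theta_i;\lambda)$ and $\widetilde\alpha(\theta_i;\lambda)$. Vectors with different $i$ are asymptotically orthogonal.

Now let $A$ be a function of the data with $\|A\|\le C_0$ and $\E\|A\|_F=o(\sqrt n)$. Let $y,y'\in\{\bu_i,\bv_i\}$. Insert \eqref{eq:decomp} first for $y$ and then for $y'$. The terms that contain a score vector tend to zero by \eqref{eq:stein}, applied to $f_{aa'}(H)A$ and to $f_{aa'}(H)A^T\chi_i(H)$. We obtain
\begin{equation}\label{eq:key}
\E[y^TAy']=\E\big[(\chi_i(H)y)^TA\,\chi_i(H)y'\big]+O(\epsilon)+o(1).
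\end{equation}

Taking $A=\diag(\widehat P,0)$ gives $\E\|\widehat Pu_i\|^2\le\E\|u_i^\chi\|^2+O(\epsilon)+o(1)$. This proves the overlap bound.

For the risk bound, we may project $\widehat S$ onto the Frobenius ball of radius $C_0$. This does not increase the loss when $\|S\|_F\le C_0$, and the complementary event contributes $o(1)$ to the risk of the projected estimator. Let $A$ have $\widehat S$ as its upper right block and zeros elsewhere. Put $S^\chi=\sum_i\theta_iu_i^\chi v_i^{\chi T}$. By \eqref{eq:key},
\begin{align*}
\E\|\widehat S-S\|_F^2&=\sum_i\theta_i^2-2\E\langle\widehat S,S^\chi\rangle+\E\|\widehat S\|_F^2+O(\epsilon)+o(1)\\
&\ge\sum_i\theta_i^2-\E\|S^\chi\|_F^2+O(\epsilon)+o(1)=\cR+O(\epsilon)+o(1).
\end{align*}
The last step uses $\theta^2\alpha\widetilde\alpha=w^2$. Letting $\epsilon\to0$ completes the proof. \qed

\section{Proof of Theorem \ref{th:main}-b), c) and Corollary \ref{cor:zero}}\label{sec:last}

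\subsection{A least favorable noise}

Return to a general law $\mu$. For small $\gamma,\eta>0$, put $b'=b+\eta$ and
\[
\nu=(1-\gamma)\mu+\gamma\,\mathrm{Unif}[0,b'] .
\]
We take $b'$ below all the outliers for $\mu$.

We first check (C). Suppose that $\omega_k\to x\in[0,b']$ in the open first quadrant, and that $D_\nu(\omega_k)$ has a finite positive limit. Both $\phi_\nu$ and $\wtphi_\nu$ lie in the lower half-plane, so the argument of $\phi_\nu(\omega_k)$ can accumulate only at $0$ and $-\pi$. If $|\operatorname{Im}\phi_\nu(\omega_k)|$ stayed bounded below along a subsequence, then $|\phi_\nu|\to\infty$ and $|\wtphi_\nu|\ge c|\operatorname{Im}\phi_\nu|$ along it, so that $|D_\nu|\to\infty$. Hence $\operatorname{Im}\phi_\nu(\omega_k)\to0$. The uniform component keeps $|\operatorname{Im}\phi_\nu(\omega)|$ bounded below for bounded $\omega$ with $0\le\operatorname{Re}\omega\le b'$. So eventually $\operatorname{Re}\omega_k>b'$, and $x=b'$. By Fatou's lemma, the real parts of $\phi_\nu(\omega_k)$ and $\wtphi_\nu(\omega_k)$ then tend to infinity. This is a contradiction.

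Theorem \ref{th:bayes} therefore applies for every $\delta>0$. Its bounds are expressed through $w(\theta_i;\nu_t)$ and $\alpha(\theta_i;\nu_t)$, where $t>\delta$ is the unique solution of $(t-\delta)J(\nu_t)=1-p$. We let $\gamma\to0$ and then $\delta\to0$.

By Lemma \ref{lem:J}-d) and strict monotonicity, as $\gamma\to0$ the level $t$ tends to the solution $t_\delta$ of $(t-\delta)J(\mu_t)=1-p$. Since $t_\delta J(\mu_{t_\delta})>1-p$, we have $t_\delta\ge\tau_*$. For each $\tau>\tau_*$, we have $(\tau-\delta)J(\mu_\tau)>1-p$ when $\delta$ is small, and then $t_\delta<\tau$. Thus $t_\delta\to\tau_*$.

If $\theta_i>\theta_c(\mu)$, its outlier for $\nu$ tends to its outlier for $\mu$, which exceeds $b'$. By Lemma \ref{lem:sub} and the formula following it, $w(\theta_i;\nu_t)$ and $\alpha(\theta_i;\nu_t)$ tend to their values for $\mu_{\tau_*}$.

If $\theta_i\le\theta_c(\mu)$, put $a=\theta_i^{-2}-D_\mu(b')>0$. The outlier $\sigma$ for $\nu$ exists and tends to $b'$ as $\gamma\to0$. Since $D_\nu$ is convex, for every $\ell>0$ we have
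\[
|D_\nu'(\sigma)|\ge\frac{D_\nu(\sigma)-D_\nu(\sigma+\ell)}{\ell}\ge\frac{a-o(1)}\ell .
\]
So $w(\theta_i;\nu_t)\le w(\theta_i;\nu)\to0$. Also $\alpha\le w/(\theta_i\sqrt c)$, because $c\phi^2\le D$. The limits again agree with the values for $\mu_{\tau_*}$, which are zero.

Finally, let $\gamma,\delta,\eta$ tend to zero slowly with $n$, respecting the order of limits above, and take the singular values of $X^\circ$ to be the quantiles of $\nu$. The resulting noise satisfies (A1). A diagonal argument, applied to the Bayes-optimal values, gives the bounds in b) and c) on average over Gaussian signal vectors. With probability tending to one, these vectors satisfy (A2) with all errors at most $n^{-1/4}$. On this event we may assume as before that $\|\widehat S\|_F\le C_0$, so the losses are bounded. For each $n$, choose signal vectors in this event for which the estimator does no better than its conditional average. This gives the required admissible sequence. \qed

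\subsection{Proof of Corollary \ref{cor:zero}}

Apply Theorem \ref{th:equiv} to $\wtX/p$ at level $\tau_1$. For every $x<b(\mu_{\tau_1})$, its $o(n)$ leading singular values exceed $x$ with probability tending to one. The error of the estimator is then at least $\|S\|_F^2-\|P_xSP_x'\|_F^2$, where $P_x$ and $P_x'$ project onto the singular vectors with singular values above $x$. Since $\theta_i\ne\theta_c(\mu_{\tau_1})$, formula \eqref{eq:Sigma} shows that $\Sigma_i$ has no atom at $b(\mu_{\tau_1})$. Letting $x\uparrow b(\mu_{\tau_1})$ proves a).

By Lemma \ref{lem:J}-a), $\tau J(\mu_\tau)\ge\tau/(m_2(\mu)+\tau)$, and the right side exceeds $1-p$ for $\tau>\tau_1$. So $\tau_*\le\tau_1$. If equality holds, then $J(\mu_{\tau_1})=1/(m_2(\mu)+\tau_1)$ by continuity. This is the equality case in Cauchy--Schwarz, so $\psi(x)=x/(m_2(\mu)+\tau_1)$. The identities $\dv h=\int h\psi$ now determine all even moments of $\mu_{\tau_1}$ recursively. By \eqref{eq:ibp}, the Mar\v{c}enko--Pastur law satisfies the same recursion. The even moments of $\mu_{\tau_1}$ determine those of $\mu$ triangularly, so $\mu$ is a Mar\v{c}enko--Pastur law. Conversely, for such a law $\psi$ is linear at every level, and $\tau_*=\tau_1$. This proves b).

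The first assertion of c) is contained in Lemma \ref{lem:sub}. If $D_\mu'(b^+)=-\infty$, then for every $\tau>0$ the derivative of \eqref{eq:zeta} tends to $-\infty$ as $s\downarrow b^2$. It therefore has a unique zero $s(\tau)>b^2$, which is strictly increasing in $\tau$. Hence $\theta_c(\mu_\tau)=D_\mu(\sqrt{s(\tau)})^{-1/2}$ is strictly increasing and exceeds $\theta_c(\mu)$. \qed

\begin{thebibliography}{99}

\bibitem{BCMS} J.~Barbier, F.~Camilli, M.~Mondelli and M.~S\'aenz. Fundamental limits in structured principal component analysis and how to reach them. \emph{Proc. Natl. Acad. Sci.}, 120, 2023.

\bibitem{BN} F.~Benaych-Georges and R.~R.~Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. \emph{J. Multivariate Anal.}, 111:120--135, 2012.

\bibitem{CDM} G.~C\'ebron, A.~Dahlqvist and C.~Male. Traffic distributions and independence II: universal constructions for traffic spaces. arXiv:1601.00168.

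\bibitem{Chen} Q.~Chen, R.~Skerk, J.~Barbier, F.~Camilli, J.~Ma and H.~Zhang. Information-theoretic limits for rectangular spiked matrix models with rotationally invariant noise. arXiv:2610.16797, 2026.

\bibitem{CS} B.~Collins and P.~\'Sniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. \emph{Comm. Math. Phys.}, 264:773--795, 2006.

\bibitem{DM} Y.~Deshpande and A.~Montanari. Information-theoretically optimal sparse PCA. In \emph{IEEE Int. Symp. Inform. Theory}, 2014.

\bibitem{DLS} E.~Dobriban, W.~Leeb and A.~Singer. Optimal prediction in the linearly transformed spiked model. \emph{Ann. Statist.}, 48:491--513, 2020.

\bibitem{DS} R.~B.~Dozier and J.~W.~Silverstein. On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices. \emph{J. Multivariate Anal.}, 98:678--694, 2007.

\bibitem{GSV} D.~Guo, S.~Shamai and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory}, 51:1261--1282, 2005.

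\bibitem{HLNV} W.~Hachem, P.~Loubaton, J.~Najim and P.~Vallet. On bilinear forms based on the resolvent of large random matrices. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 49:36--63, 2013.

\bibitem{He} Z.~He, Q.~Chen, J.~Ma, H.~Zhang and X.~Yuan. Extensive-rank matrix denoising under i.i.d.\ non-Gaussian noise. arXiv:2611.29179, 2026.

\bibitem{La} R.~Lata{\l}a. Some estimates of norms of random matrices. \emph{Proc. Amer. Math. Soc.}, 133:1273--1282, 2005.

\bibitem{Le} A.~S.~Lewis. The convex analysis of unitarily invariant matrix functions. \emph{J. Convex Anal.}, 2:173--183, 1995.

\bibitem{MP} J.~Ma and L.~Ping. Orthogonal AMP. \emph{IEEE Access}, 5:2020--2033, 2017.

\bibitem{MMRU} C.~M\'easson, A.~Montanari, T.~Richardson and R.~Urbanke. The generalized area theorem and some of its consequences. \emph{IEEE Trans. Inform. Theory}, 55:4793--4821, 2009.

\bibitem{Mi} L.~Miolane. Fundamental limits of low-rank matrix estimation: the non-symmetric case. arXiv:1702.00473, 2017.

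\bibitem{N} R.~R.~Nadakuditi. OptShrink: An algorithm for improved low-rank signal matrix denoising by optimal, data-driven singular value shrinkage. \emph{IEEE Trans. Inform. Theory}, 60:3002--3018, 2014.

\bibitem{PM} F.~Pourkamali and N.~Macris. Rectangular rotational invariant estimator for high-rank matrix estimation. arXiv:2403.04615, 2024.

\bibitem{T} E.~Troiani, V.~Erba, F.~Krzakala, A.~Maillard and L.~Zdeborov\'a. Optimal denoising of rotationally invariant rectangular matrices. arXiv:2203.07752, 2022.

\bibitem{V} D.~Voiculescu. The analogues of entropy and of Fisher's information measure in free probability theory, I. \emph{Comm. Math. Phys.}, 155:71--92, 1993.

\bibitem{XYMM} Z.~Xue, X.~Yuan, J.~Ma and Y.~Ma. TARM: A turbo-type algorithm for affine rank minimization. \emph{IEEE Trans. Signal Process.}, 67, 2019.

\bibitem{YD} Y.~Yun and R.~Dudeja. Denoising rotationally invariant matrices beyond Gaussian noise. arXiv:2612.43216, 2026.

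\end{thebibliography}

\end{document}
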